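# How Much Randomness Does Maxmin-Fair Ranking Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery over rankings can spread the cost of group-fairness constraints among individuals, but known maxmin-fair lotteries grow with the number $n$ of individuals. We show that they need not. Under proportional upper quotas, which include two-sided quotas on a binary attribute, any lottery over valid rankings can be replaced in polynomial time by one with *exactly the same expected ranks and entropy independent of $n$*. If expected ranks may be off by $\varepsilon$ positions, $O(\log(1/\varepsilon))$ valid rankings suffice for every $n$, and this is optimal. For standard position-bias models we determine the worst-case entropy up to an additive constant. The exact results follow from a general theorem on search problems whose optimization oracle uses only the order of the weights.

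## 1 Introduction

When a ranking must give each protected group a share of every prefix, some individuals end up below the position their scores would earn. García-Soriano and Bonchi [6] showed that this burden is best shared by a lottery. They compute a distribution over valid rankings that lexicographically maximizes the sorted vector of expected individual values. They also propose publishing it, so that anyone can check their own expectation and watch the draw.

This leaves open how much randomness individual fairness requires. One ranking is not enough. On the other hand, there are $n$ expectations to get right, and Carathéodory's theorem guarantees only $n$ rankings and $\log n$ bits of entropy. A published list of $n$ rankings of $n$ people is hard to audit. Sometimes far less will do.

**Example 1.** Let $m$ men have merit ranks $1,\dots,m$ and $m$ women have merit ranks $m+1,\dots,2m$. Allow at most $\lceil k/2\rceil$ men in the top $k$. In every valid ranking the men lose at least $(m-1)/2$ positions on average. Now alternate men and women, listing both groups in merit order with probability $3/4$ and in reverse order otherwise. In expectation every man loses $(m-1)/2$ positions and every woman gains as many. This lottery is maxmin-fair, and it takes two coin tosses for every $m$.

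**Example 2.** Suppose a group of $\sqrt n$ people shares equally the first position and the last $\sqrt n-1$ positions. Each member expects to be within $2\sqrt n$ of the bottom. In any lottery with these expectations, a ranking that puts one of them first has probability $O(1/\sqrt n)$. If the constraints reserve the first position for this group, the randomness must grow with $n$.

We prove that under fixed proportional quotas every instance behaves like Example 1, whatever the merits. The obstacle in Example 2 is a long gap between positions that must be shared. One linear program closes all such gaps without changing anyone's expectation.

**Contributions and roadmap.** Logarithms are binary. In this summary, constants depend on the number of groups and on the common denominator of the quotas.

- Under proportional upper quotas, every lottery has an exact equivalent whose probabilities decay geometrically. The rate depends only on the quotas and the position-bias model (Theorem 3.1 and Table 1). This follows from a theorem on general search problems (Section 4).
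- Under proportional lower and upper quotas, a uniform lottery over a constant number of valid rankings matches all expected ranks to within a constant number of positions (Theorem 3.2, Section 5).
- For upper quotas, the two results together give error $\varepsilon$ with $O(\log(1/\varepsilon))$ rankings (Corollary 3.3).
- The dependence on $\varepsilon$ and the bounds in Table 1 are optimal. No bound independent of $n$ holds for arbitrary constraints (Section 6).

**Table 1.** Worst-case entropy needed for exact maxmin-fairness under proportional upper quotas.

| Exposure $f(i)$ of position $i$ | Bits |
|---|---|
| $n-i$ | $O(1)$ |
| $\ln(n/i)$ | $\log\log n\pm O(1)$ |
| $1/\log(1+i)$ (DCG) | $2\log\log n\pm O(1)$ |
| $i^{-\gamma}$, fixed $0<\gamma<1$ | $\gamma\log n\pm O(1)$ |

## 2 Related work

Prefix constraints and their greedy algorithm were studied by Celis et al. [2], and the maxmin-fair problem was introduced in [6]. The lotteries in [6], and those of Singh and Joachims [16] and Gorantla et al. [7], have polynomial support. Kletti et al. [11] realize any feasible exposure vector with $n$ unconstrained rankings. Independent sampling guarantees error $\varepsilon$ in expected rank with $O(n^2\varepsilon^{-2}\log n)$ rankings. Halpern et al. [9] compress a profile into $T$ unconstrained rankings that represent each prefix proportionally, which controls average ranks to within about $n/T$. Flanigan et al. [5] study publishable lotteries for panel selection. We know of no earlier bound independent of $n$, on entropy or on support, under group constraints.

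The closest precedents have no constraints and linear exposure. In that case geometric decay can be read off Zermelo's representation of tournament scores [17]. Mao et al. [13] prove a continuous analogue of bounded support: convex order characterizes the possible sums of three standard uniform variables.

We use Edmonds' description of polytopes with a greedy algorithm [4] and standard facts on majorization [14]. Lemma 4.3 rests on the known description of monotone majorized vectors by ironing [10, 15]. The tables of Section 5, and their splitting by matchings, adapt the relaxed manipulation matrices of Davies et al. [3].

## 3 Fair ranking with little randomness

A set $\mathcal U$ of $n$ individuals is partitioned into nonempty groups $C_1,\dots,C_t$. A ranking is a bijection $r:\mathcal U\to[n]$. We write $N_\tau(k)$ for the number of members of $C_\tau$ in its first $k$ positions.

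**Definition 1.** *Proportional quotas with denominator $G$* consist of multiples $\alpha_\tau,\beta_\tau\in[0,1]$ of $1/G$ and integers $b_\tau(k)$ such that
$$\alpha_\tau\le |C_\tau|/n\le\beta_\tau,\qquad \beta_\tau k\le b_\tau(k)\le\beta_\tau k+1 .$$
A ranking is *valid* if $\lfloor\alpha_\tau k\rfloor\le N_\tau(k)\le b_\tau(k)$ for all $\tau$ and $k$. They are *upper quotas* if every $\alpha_\tau$ is zero.

With two groups, a lower bound on one is an upper bound on the other, so upper quotas lose no generality. Both the running example and the experiments of [6] have this form. For a set $K$ of groups, write $\beta_K=\sum_{\tau\in K}\beta_\tau$, and similarly $\alpha_K$.

### 3.1 Equivalent lotteries

As in [6], individual $u$ receives value $f(r(u))-g(u)$, where $f$ is exposure and $g$ is merit. We take $f$ strictly decreasing. Two lotteries over valid rankings are *equivalent* if they give every $u$ the same $\mathbb E f(r(u))$. A lottery equivalent to a maxmin-fair one is itself maxmin-fair. A maxmin-fair lottery is computable in polynomial time [6], so it suffices to simplify a given lottery.

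Let $\kappa\ge1$ be the least number such that
$$f(i)-f(j)\le\kappa\,(j-i)\min_{i\le k<j}\big(f(k)-f(k+1)\big)\qquad\text{for all }i<j. \tag{1}$$
Linear exposure has $\kappa=1$.

A lottery is *$c$-geometric* if its outcomes can be listed so that, for every $i$, those after the $i$-th have total probability at most $(1-c)^i$. The index of the outcome then has mean at most $1/c$. The geometric law maximizes entropy for a given mean, so the entropy is at most $\log(e/c)$. Such a lottery can be drawn with fewer than $\log(e/c)+2$ fair coin tosses on average [12].

### 3.2 Main results

Running times assume rational input.

**Theorem 3.1.** *Under upper quotas, every lottery has an equivalent $c$-geometric lottery over at most $n$ valid rankings, where $c=1/(6t^2G\kappa)$. It has entropy at most $\log(17t^2G\kappa)$ and can be found in polynomial time.*

**Theorem 3.2.** *Under proportional quotas, for every lottery and every integer $T\ge 6G+3$ there are valid rankings $r_1,\dots,r_T$ with*
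$$\Big|\frac1T\sum_{i=1}^T r_i(u)-\mathbb E\,r(u)\Big|<(t+1)G\qquad\text{for all }u\in\mathcal U .$$
*They can be found in time polynomial in $T$ and the input size.*

**Corollary 3.3.** *Under upper quotas, for $0<\varepsilon\le1$, the expected ranks of any lottery can be matched to within $\varepsilon$ by a lottery over $O\big(t^2G\log(2tG/\varepsilon)\big)$ valid rankings.*

*Proof.* Apply Theorem 3.1 with linear $f$ and keep the first $\lceil 6t^2G\ln((t+1)G/\varepsilon)\rceil$ rankings. The others have total probability at most $\varepsilon/((t+1)G)$. Replace the conditional lottery on them using Theorem 3.2. ∎

## 4 Exact fairness with bounded entropy

Consider a search problem whose solutions give a finite set $A\subset\mathbb R^{\mathcal U}$ of satisfaction vectors. Put $P=\operatorname{conv}A$ and $x(S)=\sum_{u\in S}x(u)$. We assume the following.

- **(A1)** All vectors in $A$ have the same coordinate sum.
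- **(A2)** $A$ is invariant under permuting coordinates within a group.
- **(A3)** Given a linear order $\pi$ on $\mathcal U$, an oracle returns $z^\pi\in A$ that maximizes $\langle w,\cdot\rangle$ for every $w$ nonincreasing along $\pi$.

By (A2) and (A3), $z^\pi$ is nonincreasing along $\pi$ within each group.

For a sequence $y_1\ge\dots\ge y_m$ with mean $\bar y$, let $\Delta_j=\sum_{i\le j}(y_i-\bar y)$. Its *skew* is the least $\lambda\ge1$ with $\Delta_{m-j}\le\lambda\Delta_j$ for all $j$.

A *run* of $\pi$ is a sequence $u_1,\dots,u_m$ from one group, listed in the order $\pi$, such that between $u_i$ and $u_{i+1}$ there are no members of that group and at most two members of each other group. Let $\Lambda$ bound the skew of $(z^\pi(u_i))_i$ over all orders and all their runs.

**Theorem 4.1.** *Under (A1)–(A3), every $x\in P$ is the mean of a $c$-geometric lottery over at most $n$ elements of $A$, where $c=1/(t(1+\Lambda))$. Given the oracle, it can be found in polynomial time.*

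**Theorem 4.2.** *Under upper quotas, the vectors $(f(r(u)))_u$ of valid rankings satisfy (A1)–(A3) with $1+\Lambda\le 6tG\kappa$.*

Together these give Theorem 3.1.

### 4.1 Proof of Theorem 4.1

Write $x\prec y$ if $y$ majorizes $x$. Equivalently, $x$ is a convex combination of permutations of $y$, or $x=Dy$ for a doubly stochastic matrix $D$ [14].

**Lemma 4.3.** *Let $x\prec y$ be nonincreasing vectors, and suppose every consecutive subsequence of $y$ has skew at most $\Lambda$. Put $c_0=1/(1+\Lambda)$. Then $x=c_0y+(1-c_0)y'$ for some $y'\prec y$.*

*Proof.* A *flattening* $\tilde y$ of $y$ is obtained by cutting the indices into intervals and averaging on each. For a flattening, put $y'=\tilde y-(y-\tilde y)/\Lambda$, so that $\tilde y=c_0y+(1-c_0)y'$. On an interval of length $m$, the $j$ largest entries of $y'$ exceed the mean by a total of $\Delta_{m-j}/\Lambda\le\Delta_j$. Hence $y'\prec y$.

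The conclusion is preserved by convex combinations, so it remains to show that $x$ lies in the convex hull of the flattenings. Given any $w$, let $\tilde w$ be the slopes of the least concave majorant of its partial sums. Then $\tilde w$ is a nonincreasing flattening of $w$ whose partial sums are at least those of $w$. Let $\tilde y$ be the flattening of $y$ on the same intervals. Summation by parts gives
$$\langle w,x\rangle\le\langle\tilde w,x\rangle\le\langle\tilde w,y\rangle=\langle w,\tilde y\rangle .$$
So no hyperplane separates $x$ from the flattenings. ∎

The next lemma is the main step.

**Lemma 4.4.** *For every $x\in P$ there is $z\in A$ with $x-cz\in(1-c)P$.*

*Proof.* Number the members of each group by nonincreasing $x$, and let $S_{\tau,s}$ be the first $s$ members of $C_\tau$. Let $p$ solve
$$\max\ \sum_{\tau,s}p(S_{\tau,s})\quad\text{s.t.}\quad p\in P,\qquad p(S_{\tau,s})\ge x(S_{\tau,s})\ \text{ for all }\tau,s. \tag{2}$$
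The point $x$ is feasible. By duality there are multipliers $\mu_{\tau,s}\ge0$, zero on slack constraints, such that $p$ maximizes $\langle w,\cdot\rangle$ over all of $P$. Here the $j$-th member of $C_\tau$ has weight $\sum_{s\ge j}(1+\mu_{\tau,s})$. Therefore:

> (∗) Consecutive weights within a group differ by at least 1, and by exactly 1 where the constraint between them is slack.

*Step 1: a solution of weight $1/t$ in $p$.* By perturbing $w$, we see that the vertices of the face of $P$ maximizing $w$ are the vectors $z^\pi$ with $w$ nonincreasing along $\pi$. If $S$ is a prefix of $\pi$, then $z^\pi(S)=\max_{y\in P}y(S)$, which depends only on $S$. So on a class of equal weights, the coordinates of $z^\pi$ have a fixed sum and depend only on the order inside that class. The face is thus a product of polytopes, one for each class.

By (∗), a class has at most $t$ members, so each factor has dimension at most $t-1$. Apply Carathéodory's theorem in each factor and choose its heaviest vertex. This gives an order $\pi$ compatible with $w$ and a point $p'\in P$ with
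$$p=\tfrac1t z^\pi+(1-\tfrac1t)p' .$$

*Step 2: from $p$ back to $x$.* By (A1), the constraints of (2) with $s=|C_\tau|$ are tight. Cut each group into blocks after every tight index. On a block, $x$ is nonincreasing, its partial sums are at most those of $p$, and the totals agree. So $x\prec p$ on each block, and $x=Dp$ for a block-diagonal doubly stochastic $D$. By (A2) and Birkhoff's theorem, $DP\subseteq P$. We now have
$$x=\tfrac1t Dz^\pi+(1-\tfrac1t)Dp' . \tag{3}$$

*Step 3: blocks are runs.* By (∗), consecutive weights in a block differ by exactly 1, and a closed interval of length 1 contains at most two weights of any other group. So each block is a run of $\pi$, as is each of its consecutive subsequences.

On each block, sort $Dz^\pi$ and apply Lemma 4.3. This gives $Dz^\pi=c_0z+(1-c_0)y'$, where $z$ is a blockwise permutation of $z^\pi$ and $y'$ is blockwise majorized by $z^\pi$. By (A2), $z\in A$ and $y'\in P$. Substitution in (3) finishes the proof, since $c=c_0/t$. ∎

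*Proof of Theorem 4.1.* Find $z$ by Lemma 4.4 and take the largest $\theta\le1$ with $x-\theta z\in(1-\theta)P$. Then $\theta\ge c$. Give $z$ probability $\theta$ and, if $\theta<1$, continue with $(x-\theta z)/(1-\theta)$. This point lies in a proper face of the smallest face containing $x$. So the process ends within $n$ rounds, and the resulting lottery is $c$-geometric.

Program (2), its multipliers, the Carathéodory decompositions and $\theta$ are computable in polynomial time from the oracle [8]. The matrix $D$ is a product of at most $n$ pairwise averagings [14]. Bit lengths stay polynomial over the rounds, because the probabilities solve a triangular system with one equation for a facet reached in each round. ∎

### 4.2 Proof of Theorem 4.2

Conditions (A1) and (A2) are immediate. Call group $\tau$ *blocked* at position $k$ if $N_\tau(k-1)\ge b_\tau(k)$. The greedy algorithm fills each position with the first unplaced individual in $\pi$ whose group is not blocked. Definition 1 implies that $b_\tau$ is nondecreasing and that $\sum_\tau\min(|C_\tau|,b_\tau(k))\ge k$, so the result is a valid ranking. It maximizes $\sum_u w(u)f(r(u))$ for all $w$ nonincreasing along $\pi$ ([2]; [6, Algorithm 2]). This is (A3).

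**Lemma 4.5.** *Consecutive members $u,u'$ of a run receive greedy positions $k<k'$ with $k'-k\le 3tG-1$.*

*Proof.* Let $\tau$ be their group. Let $i$ be the last position in $[k,k')$ held by $u$ or by someone after $u'$ in $\pi$. If $i>k$, then $\tau$ was blocked at $i$, so $\beta_\tau i\le N_\tau(k)\le\beta_\tau k+1$. Hence $i\le k+G$.

Let $K$ be the groups that, when position $i$ was filled, had an unplaced member ahead of $u$ in $\pi$. They were all blocked. So $|K|\le t-1$ and $\beta_Ki\le i-1$, which forces $\beta_K\le1-1/G$.

Consider the $\ell=k'-1-i$ positions between $i$ and $k'$. Each holds a member of a group in $K$, or one of the at most $2(t-1)$ individuals between $u$ and $u'$ in $\pi$. A group $\sigma\in K$ takes at most $\beta_\sigma\ell+1$ of them. Thus $\ell\le\beta_K\ell+3(t-1)$, so $\ell\le3(t-1)G$. Finally, $k'-k\le G+\ell+1\le3tG-1$. ∎

Put $L=3tG-1$. Let $y_1>\dots>y_m$ be the exposures of a run with $m\ge2$, and let $\delta$ be the smallest step of $f$ between its first and last positions. For $i<l$, Lemma 4.5 and (1) give $(l-i)\delta\le y_i-y_l\le\kappa Lm\delta$. Since $\Delta_j=\frac1m\sum_{i\le j<l}(y_i-y_l)$,
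$$\tfrac12\,j(m-j)\,\delta\le\Delta_j\le\kappa L\,j(m-j)\,\delta .$$
So the skew is at most $2\kappa L$, and $1+2\kappa L\le6tG\kappa$. ∎

**Real quotas.** This proof uses only that $\beta_\tau\ge1/G$ and that no $\beta_K$ lies strictly between $1-1/G$ and $1$. Theorem 3.1 therefore holds for real $\beta_\tau$, with any $G\ge1$ having these two properties.

## 5 A constant number of rankings

Truncating the lottery of Theorem 3.1 gives constant error with $O(\log n)$ rankings. To remove the dependence on $n$, and to allow lower quotas, we adjust $T$ rankings simultaneously. We use a standard consequence of flow integrality.

**Lemma 5.1** ([1]). *Let $y$ be a rational vector, and fix two laminar families of sets of coordinates. Then $y$ is a convex combination, computable in polynomial time, of integer vectors $y'$ with $y'(S)\in\{\lfloor y(S)\rfloor,\lceil y(S)\rceil\}$ for every singleton $S$ and every $S$ in either family.*

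### 5.1 Tables and exchanges

Divide the positions into $q=\lceil n/G\rceil$ *pages* of length $G$. Put $l_\tau=\alpha_\tau G$ and $h_\tau=\beta_\tau G$. Complete the last page with dummy individuals, choosing the new group sizes by rounding the numbers $|C_\tau|qG/n$ while preserving their sum. The new sizes lie in $[l_\tau q,h_\tau q]$.

A *table* gives each individual $T$ entries from $[q]$. Let $e_\tau(v)$ count the entries of group $\tau$ equal to $v$, and let $E_\tau(v)$ count those at most $v$. We require, for all $v$ and $\tau$,
$$\sum_\sigma E_\sigma(v)=TGv,\qquad Tl_\tau v\le E_\tau(v)\le T(h_\tau v+1).$$
Repeating the pages of one valid ranking $T$ times gives a table.

For $1\le v<q$, call $\tau$ *full* at $v$ if its upper bound is tight. Call it *starved* at $v$ if $l_\tau\ge1$ and its lower bound is tight. The bounds at $v-1$ and $v+1$ give
$$\text{full}\Rightarrow e_\tau(v)\ge Th_\tau\ge e_\tau(v+1),\qquad \text{starved}\Rightarrow e_\tau(v)\le Tl_\tau\le e_\tau(v+1). \tag{4}$$

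The *exchange digraph* has a node for each individual. For each $1\le v<q$ it also has a *level* $v$, consisting of a hub and nodes $(v,\tau)$ for all groups $\tau$. Its arcs, for $u$ in group $\tau$, are:

- $u\to(v,\tau)$ for each entry $v+1$ of $u$; this arc *lowers* the entry by one;
- $(v,\tau)\to u$ for each entry $v$ of $u$; this arc *raises* the entry by one;
- from $(v,\tau)$ to the hub, unless $\tau$ is full at $v$;
- from the hub to $(v,\tau)$, unless $\tau$ is starved at $v$.

A simple path between individuals, or a simple cycle, is *proper* if it uses no entry twice. To *execute* it is to lower and raise its entries. The result is again a table. Indeed, a passage through a level changes no count unless it crosses the hub, and then it makes a change permitted by the hub arcs.

Executing a cycle preserves each individual's sum of entries. Executing a path moves one unit of this sum from its first individual to its last. Arcs between nodes off the path or cycle are unaffected.

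An individual *has access* to a node if some path leads there with no individual in its interior. The interior of such a path lies in one level.

**Lemma 5.2.** *For $2\le a<q$ and any $\tau$, there is a set $K$ of groups with $\sum_{\sigma\in K}e_\sigma(a)\ge T$ and the following property. For each $\sigma\in K$ there are paths from $(a,\tau)$ to $(a,\sigma)$ within level $a$, and from $(a-1,\sigma)$ to $(a-1,\tau)$ within level $a-1$.*

*Proof.* If $e_\tau(a)\ge T$, take $K=\{\tau\}$. Otherwise, by (4), $\tau$ is neither full at $a$ nor starved at $a-1$. Let $K$ consist of the groups neither starved at $a$ nor full at $a-1$. The paths exist through the hubs.

For $\sigma\notin K$, put $\gamma_\sigma=h_\sigma$ if $\sigma$ is full at $a-1$, and $\gamma_\sigma=l_\sigma$ otherwise. Then
$$e_\sigma(a)\le T\gamma_\sigma,\qquad E_\sigma(a-1)\ge T\gamma_\sigma(a-1),$$
and the second inequality is strict for full groups. Summing it gives $\sum_{\sigma\notin K}\gamma_\sigma\le G$.

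Suppose equality holds. Then every group outside $K$ is starved at $a-1$, and their $\alpha_\sigma$ sum to 1. By Definition 1 these are all the groups, although $\tau$ is not starved at $a-1$. So the sum is at most $G-1$, and at least $T$ of the $TG$ entries equal to $a$ belong to $K$. ∎

The difficulty is that a path cannot descend from level $a$ to level $a-1$ by raising and lowering the same entry. The next lemma gets around this.

**Lemma 5.3.** *Suppose individual $s$ has access to $(a,\tau)$, where $a\ge2$. Let $Z$ be a set of nodes containing $(a-1,\tau)$ but not $s$. In polynomial time one can execute proper cycles and then a possibly trivial proper path from $s$ to an individual $s'$, all avoiding $Z$, so that $s'$ has access to a node of $Z$.*

*Proof.* Assume $s$ has no access to $Z$, and take $K$ from Lemma 5.2. Consider the members of groups in $K$ who hold an entry $a$. Each has access to $(a-1,\tau)$, so none is $s$. Moreover, $s$ has access to each of them by a path through level $a$ that avoids $Z$.

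If one of them holds two entries $a$, execute the path to that individual. One entry $a$ remains, and we are done. Otherwise choose a set $J$ of $T$ such individuals, and repeat the following round.

*Marking.* Give every entry the value $1/T$ and apply Lemma 5.1. One family collects entries by individual. The other collects them by value, and by value and group. This marks one entry per individual and $G$ entries of each value. The number $\mu_\tau(v)$ of marked entries $v$ in group $\tau$ is $e_\tau(v)/T$, rounded up or down.

Call an unmarked entry of a member of $J$ *good* if it is at least that member's marked entry. Each entry is marked with probability $1/T$ in the convex combination. So we can choose a marking with at least $T(T-1)/2$ good entries.

*A flow.* Keep only the lowering arcs of marked entries, the raising arcs of unmarked entries, and the hub arcs. Send $T-1$ units along each lowering arc and one unit along each raising arc. The surplus at a node $(v,\sigma)$ is
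$$(T-1)\mu_\sigma(v+1)-\big(e_\sigma(v)-\mu_\sigma(v)\big).$$
These surpluses sum to zero over a level. By (4), the surplus is nonpositive if $\sigma$ is full and nonnegative if $\sigma$ is starved. So the surpluses can be routed through the hubs along existing arcs. Flow is then conserved at every node of every level.

*Counting.* Delete $s$ and levels $a$ and $a-1$. Let $R$ be the nodes reachable from $J$ along the remaining arcs. Call an unmarked entry of an individual in $R$ *missed* unless it has a raising arc whose tail is in $R$. Let $M$ be the number of missed entries.

An individual in $R$ receives from $R$ exactly $T-1$ units minus its number of missed entries. It sends $T-1$ units unless its marked entry is 1, which happens for at most $G$ individuals. So at least $M-G(T-1)$ units leave $R$. They must enter deleted nodes. The two deleted levels receive $2G(T-1)$ units in all, and $s$ receives at most $T-1$. Hence
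$$M\le(3G+1)(T-1)<T(T-1)/2 .$$
Some good entry $y$, belonging to some $j\in J$, is therefore not missed.

*Progress.* Take a shortest remaining path $W$ from $J$ to the tail of the arc that raises $y$. It meets $J$ only at its start $j'$. Prefix it with the access path from $s$ to $j'$. The result is simple and uses no entry twice, because $W$ avoids $s$ and levels $a$ and $a-1$. There are three cases.

1. If $W$ meets $Z$, execute the combined path up to the last individual before its first node in $Z$. That individual is $s'$.
2. Otherwise, if $j'\ne j$, execute the combined path followed by the arc raising $y$. Individual $j$ keeps its entry $a$ and level $a-1$ is untouched, so take $s'=j$.
3. Otherwise $W$ and the arc raising $y$ form a proper cycle. Execute it and start a new round.

In the third case, $s$, the two levels, the entries $a$ and the other members of $J$ are untouched. Individual $j$ lowers one entry and raises another that is at least as large, so the sum of squares of its entries increases. Over $J$ this sum is at most $T^2q^2$, which bounds the number of rounds. ∎

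### 5.2 Proof of Theorem 3.2

*Targets.* Apply Lemma 5.1 to the numbers $T\Pr[u\text{ is on one of the first }v\text{ pages}]$ for $1\le v<q$. One family collects them by individual. The other collects them by $v$, and by $v$ and group. Call the rounded numbers $Y_{u,v}$ and put
$$B_u=Tq-\sum_vY_{u,v}.$$
Then $B_u/T$ is within $1/T$ of the expected page of $u$, and $B_u=Tq$ for dummies. The sums of $Y$ over groups satisfy the constraints imposed on $E$.

We construct a table in which each $u$ has sum $B_u$, starting from any table. Add to its exchange digraph a *shortcut* $(a,\tau)\to(a-1,\tau)$ for all $2\le a<q$ and all $\tau$. Shortcuts are never executed.

*Finding a path.* Let $y_{u,v}$ count the entries of $u$ that are at most $v$. For $u$ in group $\tau$, send $Y_{u,v}-y_{u,v}$ units from $u$ to $(v,\tau)$, with negative amounts going backwards. Balance each level through its hub. Only existing hub arcs are needed, because $Y$ satisfies the bounds. The net outflow of $u$ is its current sum minus $B_u$.

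If flow goes from $u$ to $(v,\tau)$, then $u$ has an entry greater than $v$. If it goes the other way, $u$ has an entry at most $v$. In both cases that entry and some shortcuts give a path in the direction of the flow. So unless all targets are met, there is a path from an individual $s$ above target to an individual $d$ below target.

*Moving one unit.* Charge 1 for each shortcut and each arc entering an individual, and take a cheapest simple path from $s$ to $d$. If it enters and leaves an individual by the same entry, replace those two arcs by a shortcut, at equal cost. Now consider its first charged arc.

- If the arc enters an individual, execute the path up to that individual. The rest of the path survives.
- If it is a shortcut, apply Lemma 5.3 with $Z$ the set of nodes after it. The individual $s'$ then has access to the surviving rest of the path.

In both cases the unit moves to an individual with a strictly cheaper path to $d$. It therefore reaches $d$ after polynomially many steps. At most $TGq^2$ such transfers meet all targets.

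The dummies now have only entries $q$, and we discard them. The last step is proved in the Appendix.

**Lemma 5.4.** *From this table one can compute valid rankings $r_1,\dots,r_T$ and, for each $u$, a listing $p_1(u),\dots,p_T(u)$ of its entries, such that*
$$G(p_i(u)-1)-tG<r_i(u)\le Gp_i(u)+tG .$$

A position on page $p$ lies in $(G(p-1),Gp]$. So the average of the $r_i(u)$ differs from $\mathbb E\,r(u)$ by at most $tG+G-1+G/T<(t+1)G$. ∎

## 6 Lower bounds

Every lottery is maxmin-fair for some merits. Take $g(u)=\mathbb E f(r(u))$: then all expected values are zero, and they sum to zero under any lottery. The following bounds therefore apply to maxmin-fair ranking itself.

**Theorem 6.1.**

*(a) The bounds in Table 1 hold.*

*(b) For small $\varepsilon$ and large enough $n$, matching expected ranks to within $\varepsilon$ can require $\frac12\log(1/\varepsilon)-O(1)$ rankings.*

*(c) Let $G=d^2$ for an integer $d\ge2$, and let $n\ge2G$ be a multiple of $G$. With two groups and upper quotas, even error $n/d$ in expected rank can require $d/6$ rankings and entropy $\log(d/6)$.*

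Taking $n=2G$ in (c) shows that no bound independent of $n$ holds for arbitrary prefix constraints.

*Proof.* (a) For convex $f$,
$$\kappa=\max_{j\ge2}\frac{f(1)-f(j)}{(j-1)\,(f(j-1)-f(j))}.$$
In the four rows this is $1$, $O(\log n)$, $O(\log^2n)$ and $O(n^\gamma)$. Theorem 3.1 gives the upper bounds.

For the lower bounds, take no constraints and give everyone the mean exposure $\bar f$. If some ranking has probability $\theta$, its first individual shows that
$$\theta\,(f(1)-f(n))\le\bar f-f(n)=\frac1n\sum_{k<n}k\,(f(k)-f(k+1)).$$
In the last three rows, $\theta$ is thus $O(1/\log n)$, $O(1/\log^2n)$ and $O(n^{-\gamma})$. The entropy is at least $\log(1/\max\theta)$.

(b) Take no constraints and individuals $1,\dots,n$. Let $m$ be the largest integer with $12m^2\varepsilon<1$, and suppose $n\ge2m$. Start from the identity ranking and, for each $i\le m$, swap $2i-1$ and $2i$ with probability $i/m$.

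For any ranking, $X_s=\sum_{u\le s}(r(u)-u)$ is a nonnegative integer. Our lottery has $\mathbb EX_{2i}=0$ and $\mathbb EX_{2i-1}=i/m$, and an approximation changes each of these by at most $2m\varepsilon$. Every ranking satisfies $r(2i-1)\le2i+X_{2i}$, so
$$X_{2i-1}\le1+X_{2i-2}+X_{2i}.$$
In the approximation, $\Pr[X_{2i-1}\ge1]$ is therefore within $6m\varepsilon$ of $i/m$. These $m$ probabilities are distinct. Events on $T$ rankings have at most $2^T$ probabilities, so $T\ge\log m$.

(c) Let $|C_2|=n/d$, $b_1(k)=\lceil(1-1/G)k\rceil$ and $b_2(k)=k$. Rank greedily with $C_1$ first, and shuffle $C_2$ uniformly among its positions. All but at most $n/G$ of these positions are among the last $n/d$. So each member of $C_2$ expects to be within $2n/d$ of the bottom.

Every valid ranking has a member of $C_2$ in its first $G$ positions. In an approximating lottery, its probability $\theta$ therefore satisfies $\theta(n-G)\le3n/d$. Hence $\theta\le6/d$. ∎

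## 7 Conclusions

Under fixed proportional upper quotas, and with values linear in rank, the full benefit of randomization costs a constant expected number of coin tosses, however many people are ranked. A list of constant length delivers it to within any fixed fraction of a position. Our exact lotteries preserve every expectation, so they inherit the Lorenz dominance proved in [6].

We have not optimized the constants. The number of rankings needed for error independent of $n$ lies between order $\sqrt G$ and order $G$. For three or more groups with both lower and upper quotas we obtain constant error only, and exact fairness with bounded entropy remains open. Overlapping groups are not covered.

## A Appendix

### A.1 Proof of Lemma 5.4

*Splitting the table.* Sort the entries of each group and cut them into consecutive bundles of $T$. Entries are the edges of a $T$-regular bipartite multigraph between individuals and bundles, which splits into $T$ perfect matchings. We build one ranking from each matching.

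Fix a matching. Let $p(u)$ be the entry it selects for $u$, and let $M_\tau(v)$ count the members of $C_\tau$ with $p(u)\le v$. For $v<q$, this is $E_\tau(v)/T$ rounded up or down. Consequently $l_\tau v\le M_\tau(v)\le h_\tau v+1$, and every set $K$ of groups satisfies
$$(1-\beta_K)Gv-t\ \le\ \sum_{\tau\notin K}M_\tau(v)\ \le\ (1-\alpha_K)Gv+t. \tag{5}$$

*Fractional counts.* Extend $M_\tau$ piecewise linearly to $[0,q]$. Let $\phi_\tau(\theta,k)$ be the point of $[\alpha_\tau k,\beta_\tau k]$ nearest to $M_\tau(\theta)$, and put $\Phi=\sum_\tau\phi_\tau$.

For $k\in[n]$ we have $\Phi(0,k)\le k$. Also $\Phi(q,k)\ge k$, since $\phi_\tau(q,k)\ge|C_\tau|k/n$. Let $\theta_k$ be the least $\theta$ with $\Phi(\theta,k)=k$, and set $y_\tau(k)=\phi_\tau(\theta_k,k)$ and $y_\tau(0)=0$.

The ratio $\Phi(\theta,k)/k$ is nondecreasing in $\theta$ and nonincreasing in $k$. Hence $\theta_k$, and therefore $y_\tau(k)$, is nondecreasing in $k$. Moreover $y_\tau(n)=|C_\tau|$, because $y_\tau(n)\le|C_\tau|$ and both sides sum to $n$.

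We claim that for integers $0\le v<q$ and $k\in[n]$,
$$k=Gv-tG\ \Rightarrow\ y_\tau(k)\le M_\tau(v),\qquad k=Gv+tG\ \Rightarrow\ y_\tau(k)\ge M_\tau(v). \tag{6}$$

In the first case $M_\tau(v)\ge\alpha_\tau k$ for all $\tau$. Let $K$ be the groups with $M_\tau(v)>\beta_\tau k$. If $\beta_K\ge1$, then $\Phi(v,k)\ge k$. Otherwise (5) gives
$$\Phi(v,k)\ge k+(1-\beta_K)tG-t\ge k .$$
Thus $\theta_k\le v$ and $y_\tau(k)\le\phi_\tau(v,k)\le M_\tau(v)$.

In the second case $M_\tau(v)\le h_\tau v+1\le\beta_\tau k$ for all $\tau$. Let $K$ be the groups with $M_\tau(v)<\alpha_\tau k$. If $\alpha_K=1$, then $K$ contains every group and $\Phi(v,k)=k$. Otherwise (5) gives
$$\Phi(v,k)\le k-(1-\alpha_K)tG+t\le k .$$
Every $\phi_\tau$ is nondecreasing in $\theta$, so $y_\tau(k)\ge\phi_\tau(v,k)\ge M_\tau(v)$. This proves (6).

*Rounding.* Apply Lemma 5.1 to the increments $y_\tau(k)-y_\tau(k-1)$. One family collects them by position, and the other consists of the prefixes for each group. This assigns one group to each position, with $N_\tau(k)\in\{\lfloor y_\tau(k)\rfloor,\lceil y_\tau(k)\rceil\}$. These counts lie between $\lfloor\alpha_\tau k\rfloor$ and $\lceil\beta_\tau k\rceil\le b_\tau(k)$, and they inherit the integer bounds in (6).

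Fill the positions of each group in order of increasing $p(u)$. The resulting ranking $r$ is valid. If $u$ is the $j$-th member of its group, then $M_\tau(p(u)-1)<j\le M_\tau(p(u))$. By (6),
$$G(p(u)-1)-tG<r(u)\le Gp(u)+tG,$$
where a bound falling outside $[n]$ holds trivially. ∎
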